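# Two critical dimensions for the Douglas–Rachford algorithm on linear semi-infinite systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Douglas–Rachford algorithm, in product-space form and started at a point of $\mathbb R^n$, for the problem (LFP) of solving a linear semi-infinite system. Each iteration integrates over the index set $T$ and requires no global optimization. For finite $T$, Spingarn proved that the algorithm terminates if the solution set has interior points. We keep this assumption and let $T$ be a convex body or a closed manifold of dimension $m$, with a positive continuous weight.

The algorithm terminates from every starting point if the data are Lipschitz and $m\le2$. It also does so if the data are $\mathcal C^2$, no boundary index is ever active, and $m\le4$. Both bounds on $m$ are sharp. In higher dimensions the error after $r$ iterations is $O(r^{-2/m})$ and $O(r^{-4/m})$, respectively.

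For $\mathcal C^2$ data there is a second transition. Consider infeasible starting points close to a solution with a single active index, which is interior and nondegenerate. If $m\le7$ the algorithm terminates. If $m\ge9$ no iterate is feasible, and the error has exact order $r^{-4/m}$. The two thresholds come from the critical exponents 3 and 5 of the Lane–Emden equation.

**Keywords:** Linear semi-infinite systems, feasibility problem, Douglas–Rachford method, finite termination, Lane–Emden equation.

## 1 Introduction

We consider the problem

$$(LFP)\quad\text{Find } x\in\mathbb R^n\text{ such that } g(t,x):=a(t)^\top x-b(t)\ge0,\ \ \forall t\in T,\tag{1}$$

where $T$ is compact and $a,b$ are continuous. Its solution set is denoted by $F$.

Ferrer, Goberna, González-Gutiérrez and Todorov [7] solve (LFP) with variants of the relaxation method of Agmon [1] and of Motzkin and Schoenberg [10]. At every step these variants look for a nearly most violated constraint. This is a global optimization problem over $T$, and [7] identifies it as the main computational burden. Oracle methods such as [11] and [12] also leave the search for violated constraints to a subroutine, while stochastic projection methods such as [6] sample the constraints instead.

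As an alternative, [7] mentions extending the Douglas–Rachford method to infinitely many half-spaces, and leaves its convergence analysis open. The version cited there is the cyclic one of Borwein and Tam [3]. It needs an ordering of the sets, and it reduces to successive projections when started in the first set. The product-space version, based on Pierra's reformulation [13], extends directly to a continuum of sets, with averages replaced by integrals. This is the version studied here, and we call it **DRA**.

The mere convergence of DRA follows from the theorem of Lions and Mercier [9]. For finite systems much more is true: Spingarn [16] proved that the method stops at a solution after finitely many steps whenever $\dim F=n$. Bauschke, Dao, Noll and Phan [2] extended this to an affine subspace that meets the interior of a polyhedron, and to certain epigraphs. See [8] for recent termination results on related reflection methods. The results of [2] and [16] do not cover a continuum of constraints, because the product of the half-spaces is then infinite-dimensional and has empty interior. We know of no earlier result on termination or exact rates for DRA in this case.

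We show that the validity of Spingarn's theorem depends on $m=\dim T$. Assume $\dim F=n$. In the Lipschitz setting (L) and the smooth setting (S), defined in Section 2, we prove the following.

| | Setting (L) | Setting (S) |
|---|---|---|
| DRA terminates from every starting point | $m\le2$ | $m\le4$ |
| For some system and starting point, no iterate is feasible | $m\ge3$ | $m\ge5$ |
| Error after $r$ iterations | $O(r^{-2/m})$ | $O(r^{-4/m})$ |
| This order is attained | $m\ge5$ | $m\ge9$ |

The first row includes the dimensions one and two, which [7] describes as the usual ones in applications.

The failure of termination has two regimes. Near a nondegenerate boundary point of a smooth system, DRA still terminates for $m\le7$. For $m\ge9$ it fails from every infeasible starting point near such a point. For instance, describe the unit ball of $\mathbb R^n$ by all its tangent half-spaces and start slightly outside it. Then DRA enters the ball if $n\le8$, and never enters it if $n\ge10$.

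The reason is that the averaged violation $\theta$ follows a discrete form of the Lane–Emden equation

$$\theta''+\frac2r\,\theta'+\theta^{p}=0,\tag{2}$$

with $p=1+m/2$ for smooth data. The corresponding differential inequality has no positive solution for large $r$ when $1<p\le3$. The solution of (2) that starts at rest has a zero exactly when $p<5$ (see [15]). Our scalar estimates adapt the classical proofs of these facts, in particular Pohozaev's identity [14]. The new part is the reduction of DRA, whose state is a function on $T$, to such scalar recursions.

Section 2 describes the algorithm and its basic properties. Section 3 proves the termination theorem, the error bound and the sharpness of the first threshold. Section 4 establishes the second threshold, and Section 5 gives the conclusions. An appendix treats the discrete Lane–Emden recursion.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $d(x,F)$ for the distance from $x$ to $F$, and $[s]_+:=\max\{s,0\}$. The notation $A\asymp B$ means that $A/B$ lies between two positive constants. An index $t$ is *active* at $x\in F$ if $g(t,x)=0$.

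Throughout, $T$ is a compact metric space, $a$ and $b$ are continuous, $F\neq\emptyset$, and the constraints are normalized so that $\|a(t)\|=1$. We fix a Borel probability measure $\mu$ on $T$ with full support. Two settings are of special interest.

- **(L)** $T$ is a convex body in $\mathbb R^m$ or a compact smooth $m$-dimensional manifold without boundary, $\mu$ has a positive continuous density, and $a,b$ are Lipschitz.
- **(S)** In addition to (L), $a$ and $b$ are of class $\mathcal C^2$, and no boundary point of $T$ is active at any point of $F$.

The last requirement is automatic for spheres and tori.

In $L^2(\mu;\mathbb R^n)$, let $\mathcal D$ be the subspace of constant functions and let

$$\mathcal C:=\{z: g(t,z(t))\ge0\text{ for almost all }t\}.$$

Then $\mathcal C\cap\mathcal D$ is a copy of $F$, and the projections are

$$P_{\mathcal D}z=\int z\,d\mu,\qquad (P_{\mathcal C}z)(t)=z(t)+[-g(t,z(t))]_+\,a(t).$$

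DRA is the iteration

$$z^0\equiv x^0,\qquad x^r:=P_{\mathcal D}z^r,\qquad z^{r+1}:=z^r-x^r+P_{\mathcal C}(2x^r-z^r).$$

Put $x^{-1}:=x^0$ and $u_0\equiv0$. By induction, $z^r(t)=x^{r-1}+u_r(t)a(t)$, where

$$u_{r+1}(t)=\big[u_r(t)-g(t,2x^r-x^{r-1})\big]_+,\qquad x^{r+1}=x^r+\int u_{r+1}\,a\,d\mu.\tag{3}$$

This is also an instance of the primal–dual iteration of [5]. The functions $u_r$ are continuous and can be evaluated from the stored iterates. We put $\alpha_r:=\int u_r\,d\mu$.

**Table 1:** Douglas–Rachford algorithm, DRA

> **Initialization:** choose $x^0\in\mathbb R^n$, and set $x^{-1}:=x^0$, $u_0\equiv0$.
>
> **for** $r=0,1,2,\dots$ **do**
>
> 1. Define $u_{r+1}$ by (3).
> 2. **if** $\alpha_{r+1}=0$ **then return** $x^r$.
> 3. Compute $x^{r+1}$ by (3).

The analysis uses the averages

$$y^{j,r}:=\frac{x^r+\sum_{i=j}^rx^i}{r-j+2}\quad(1\le j\le r+1),\qquad y^r:=y^{1,r}.$$

**Lemma 1** *(i) For all $x\in\mathbb R^n$ and $r\ge0$,*

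$$\|z^{r+1}-x\|_{L^2}^2+\|z^{r+1}-z^r\|_{L^2}^2+2\int u_{r+1}\,g(\cdot,x)\,d\mu=\|z^r-x\|_{L^2}^2.\tag{4}$$

*(ii) For all $t\in T$ and $1\le j\le r+1$,*

$$u_{r+1}(t)\ge(r-j+2)\,[-g(t,y^{j,r})]_+.\tag{5}$$

**Proof.** (i) Write $u=u_{r+1}$, so that $z^{r+1}-x=(x^r-x)+ua$. First,

$$\langle z^{r+1}-z^r,x^r-x\rangle=(x^{r+1}-x^r)^\top(x^r-x)=\int u\,\big(g(\cdot,x^r)-g(\cdot,x)\big)\,d\mu.$$

Wherever $u>0$, (3) gives $a^\top(z^{r+1}-z^r)=a^\top(x^r-x^{r-1})+u-u_r=-g(\cdot,x^r)$. Hence $\langle z^{r+1}-z^r,z^{r+1}-x\rangle=-\int u\,g(\cdot,x)\,d\mu$, which is equivalent to (4).

(ii) Fix $t$ and put $g_r:=g(t,x^r)$ and $v_r:=u_{r+1}(t)+g_r$. By (3), $v_0=[g_0]_+$ and

$$v_r=\max\{v_{r-1}-g_r,\ g_r\},\qquad r\ge1.$$

The maximum of two numbers is at least their mean, so $v_r\ge v_{r-1}/2$. Thus $v_r\ge0$ for all $r$, and

$$v_r\ge v_{j-1}-\sum_{i=j}^rg_i\ge-\sum_{i=j}^rg_i.$$

Since $g(t,\cdot)$ is affine and $u_{r+1}\ge0$, this is (5). ■

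Taking $j=r+1$ in (5) justifies the stopping rule: if $\alpha_{r+1}=0$, then $u_{r+1}\equiv0$ and $x^r\in F$. The recursion (3) is stationary from then on, and we say that DRA *terminates*.

**Proposition 2 (Convergence)** *The sequence $\{x^r\}$ converges to some $\bar x\in F$, and $\|x^r-x\|\le\|x^0-x\|$ for all $x\in F$. For each $\delta>0$, the function $u_r$ vanishes on $\{t:g(t,\bar x)\ge\delta\}$ for all large $r$. In particular, DRA terminates if no index is active at $\bar x$.*

**Proof.** For two intersecting closed convex sets, the Douglas–Rachford sequence $z^r$ converges weakly to some $z$ with $P_{\mathcal D}z\in\mathcal C\cap\mathcal D$ [9]. As $P_{\mathcal D}$ is linear and has finite rank, $x^r\to\bar x:=P_{\mathcal D}z$. The inequality follows from (4) and $\|x^r-x\|\le\|z^r-x\|_{L^2}$.

On the set $\{g(\cdot,\bar x)\ge\delta\}$ we have $g(\cdot,2x^r-x^{r-1})\ge\delta/2$ for all large $r$. From then on $u_{r+1}\le[u_r-\delta/2]_+$ on this set, and each $u_r$ is bounded. ■

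When the relevant normals form acute angles, (5) with $j=1$ is an equality.

**Lemma 3** *Let $x^*\in F$, $\delta\ge\|x^0-x^*\|$ and $T_\delta:=\{t:g(t,x^*)\le3\delta\}$. Assume that $a(t)^\top a(t')\ge1/2$ for all $t,t'\in T_\delta$. Then every $u_r$ vanishes outside $T_\delta$, and*

$$u_{r+1}(t)=(r+1)\,[-g(t,y^r)]_+,\qquad t\in T,\ r\ge0.\tag{6}$$

*Moreover, DRA terminates if and only if some iterate belongs to $F$.*

**Proof.** The points $x^r$, $y^r$, $2x^r-x^{r-1}$ and $\bar x$ are within $3\delta$ of $x^*$. If $t\notin T_\delta$, then $g(t,\cdot)$ is positive at all of them, and both sides of (6) vanish.

Let $t\in T_\delta$. By (3),

$$g(t,x^r)-g(t,x^{r-1})\ge\alpha_r/2\ge0.\tag{7}$$

Put $e_r:=-(r+1)g(t,y^r)$. Then $u_1(t)=[e_0]_+$ and $e_r=e_{r-1}-g(t,2x^r-x^{r-1})$. Suppose that $u_r(t)=[e_{r-1}]_+$.

- If $e_{r-1}\ge0$, then (3) gives $u_{r+1}(t)=[e_r]_+$.
- If $e_{r-1}<0$, then (7) gives $g(t,2x^r-x^{r-1})\ge g(t,x^{r-1})\ge g(t,y^{r-1})>0$. Hence $u_{r+1}(t)=0=[e_r]_+$.

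This proves (6).

Finally, let $x^N\in F$. If $\alpha_{N+1}=0$, DRA terminates. Otherwise (7) shows that no index is active at $\bar x$, and Proposition 2 applies. The converse is clear. ■

## 3 Finite termination and rate of convergence

The mean violation and the maximum violation at $x$ are

$$V(x):=\int[-g(t,x)]_+\,d\mu(t),\qquad\psi(x):=\max_{t\in T}\,[-g(t,x)]_+.$$

For $\beta\ge0$ we consider the following condition.

**(H$_\beta$)** Each point of $F$ has a neighborhood on which $V\ge c\,\psi^{1+\beta}$ for some $c>0$.

**Proposition 4** *Condition (H$_\beta$) holds with $\beta=0$ if $T$ is finite, with $\beta=m$ under (L), and with $\beta=m/2$ under (S).*

**Proof.** The first case is clear. Let $x\notin F$ be close to a given point of $F$, and let $t_x$ minimize $g(\cdot,x)$. Under (L), $-g(\cdot,x)\ge\psi(x)/2$ on a ball of $T$ with center $t_x$ and radius proportional to $\psi(x)$.

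Under (S), $t_x$ is close to an active index of the given point. It is therefore an interior point of $T$ and a critical point of $g(\cdot,x)$. The radius can then be taken proportional to $\psi(x)^{1/2}$.

In both cases, a ball of $T$ of small radius $\varrho$ has measure at least a constant times $\varrho^m$. ■

**Theorem 5 (Termination and rate)** *Assume $\dim F=n$ and (H$_\beta$), and let $x^0\in\mathbb R^n$.*

*(i) If $\beta\le2$, DRA terminates.*

*(ii) If $\beta>2$, then $\|x^r-\bar x\|=O(r^{-2/\beta})$.*

**Proof.** We assume that DRA does not terminate, and we prove that $\beta>2$ and that the estimate in (ii) holds.

Since $F$ contains a ball and the normals are unit vectors, there are $\hat x$ and $\rho>0$ with $g(\cdot,\hat x)\ge\rho$. By (4), $\sum_r\alpha_r\le\|x^0-\hat x\|^2/(2\rho)$. Hence $M_r:=\sum_{i>r}\alpha_i$ is finite, positive and decreasing, and

$$\bar x-x^r=\sum_{i>r}\int u_i\,a\,d\mu,\qquad\|\bar x-x^r\|\le M_r.\tag{8}$$

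By Proposition 2, some index is active at $\bar x$. Let $A$ be the convex hull of the normals of the active indices. Every $\bar a\in A$ satisfies $\bar a^\top(\hat x-\bar x)\ge\rho$, so

$$\|\bar a\|\ge\kappa:=\rho/\|\hat x-\bar x\|.$$

By compactness, $d(a(t),A)\le\kappa/2$ whenever $g(t,\bar x)$ is small enough. Proposition 2 therefore gives $j\ge1$ such that, for all $i\ge j$:

- $d(a(t),A)\le\kappa/2$ wherever $u_i(t)>0$;
- $x^i$ lies in a fixed ball around $\bar x$ on which $V\ge c\,\psi^{1+\beta}$.

For $r\ge j$ put $E_r:=\sum_{i=j}^rM_i$ and $\ell:=r-j+2\le2r$. By (8),

$$\ell\,(\bar x-y^{j,r})=\int a\,d\pi,$$

where $\pi$ is a nonnegative measure of mass $E_r+M_r$, carried by indices with $d(a(t),A)\le\kappa/2$. Since $A$ is convex, the integral equals $(E_r+M_r)(\bar a+e)$ with $\bar a\in A$ and $\|e\|\le\kappa/2$. Thus

$$\ell\,\bar a^\top(\bar x-y^{j,r})\ge E_r\,\|\bar a\|\,(\|\bar a\|-\kappa/2)\ge\kappa^2E_r/2.$$

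The vector $\bar a$ is a convex combination of active normals, and $a(t)^\top(\bar x-y)=-g(t,y)$ for every active $t$. Hence $\psi(y^{j,r})\ge\kappa^2E_r/(2\ell)$. Integrating (5), we obtain $c_1>0$ such that

$$M_r-M_{r+1}=\alpha_{r+1}\ge\ell\,V(y^{j,r})\ge c_1E_r^{1+\beta}r^{-\beta},\qquad r\ge j.\tag{9}$$

Sum (9) over the indices $r,\dots,2r-1$. As $E_r$ increases, there is $c_2>0$ with

$$M_r\ge c_2E_r^{1+\beta}r^{1-\beta}.\tag{10}$$

For $r\ge2j$ we also have $M_r\le2E_r/r$, because $M_r$ decreases. Together with (10), this gives

$$E_r^\beta\le(2/c_2)\,r^{\beta-2}.\tag{11}$$

Since $E_r\ge E_j>0$, (11) excludes $\beta<2$. If $\beta=2$, then (11) makes $E_r$ bounded, while (10) gives $M_r\ge c_2E_j^3/r$ and so $E_r\to\infty$. Therefore $\beta>2$. Finally, (8) and (11) yield $\|x^r-\bar x\|\le2E_r/r=O(r^{-2/\beta})$. ■

The case $\beta=0$ recovers Spingarn's theorem for our initialization. The other two cases of Proposition 4 give the following result, which needs no nondegeneracy assumption.

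**Corollary 6** *Let $\dim F=n$ and $x^0\in\mathbb R^n$.*

*(i) Under (L), DRA terminates if $m\le2$, and $\|x^r-\bar x\|=O(r^{-2/m})$ for every $m$.*

*(ii) Under (S), DRA terminates if $m\le4$, and $\|x^r-\bar x\|=O(r^{-4/m})$ for every $m$.*

**Remark 7** Termination also governs the discretized algorithm. Replace $\mu$ in Table 1 by finitely supported probability measures converging weakly to $\mu$. By induction on (3), for each fixed $r$ the iterates converge to $x^r$, and the multipliers converge uniformly to $u_r$.

Suppose that DRA terminates at an interior point of $F$. Then all sufficiently fine discretizations stop at most one iteration later, and they return a solution of the whole semi-infinite system. If DRA does not terminate, their iteration counts tend to infinity as the discretization is refined.

We now show that neither bound on $m$ in Corollary 6 can be raised, even with one unknown.

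**Theorem 8 (Sharpness)** *Let $T=[0,1]^m$ with Lebesgue measure, and consider systems $\{x\ge b(t),\ t\in T\}$ in $\mathbb R$. If $m\ge3$, there are a Lipschitz function $b$ and a point $x^0$ such that no iterate of DRA is feasible. If $m\ge5$, the function $b$ can be chosen of class $\mathcal C^\infty$, with a unique maximizer that is interior and nondegenerate.*

**Proof.** Take $k=1$ for the first claim and $k=2$ for the second. In both cases $p:=1+m/k>3$. Let $0<\delta<1/4$ and $t^\circ:=(\frac14,\frac12,\dots,\frac12)$. Choose smooth nondecreasing functions $\varphi$ and $\chi$ such that:

- $\varphi(\varrho)=\varrho^k$ on $[0,\frac34]$ and $\varphi=1$ on $[1,\infty)$;
- $\chi=1$ on $[0,\frac12]$ and $\chi=6$ on $[\frac12+\delta,1]$.

Put $b(t):=-\chi(t_1)\,\varphi(\|t-t^\circ\|/\delta)$. This function has the required regularity, and $F=[0,\infty)$.

Let $f(\theta):=\int[\theta+b(t)]_+\,dt$. Then $f(\theta)=C\delta^m\theta^p$ on $[0,\frac12]$, with $C$ independent of $\delta$. As $\delta\to0$, $f$ tends to $f_0(\theta):=\frac12[\theta-1]_+$ uniformly for $\theta\le6$.

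Put $\varepsilon_r:=-x^r$ and $S_r:=\sum_{i=1}^r\varepsilon_i$. By Lemma 3,

$$\theta_r=\frac{\varepsilon_r+S_r}{r+1},\qquad\varepsilon_{r+1}=\varepsilon_r-(r+1)f(\theta_r).\tag{12}$$

We let $\varepsilon_0$ range over $J:=[4.8,5.2]$ and write $S^*(\varepsilon_0):=\sup_rS_r$.

With $f_0$ in place of $f$, (12) gives $\varepsilon_1=(\varepsilon_0+1)/2$, $\varepsilon_2=1$, and $\varepsilon_r=(5-\varepsilon_0)/4$ for $r\ge3$. In that case $S_r\le4.3$ for all $r\le10$ and $\varepsilon_0\in J$. Moreover, $\varepsilon_3<0$ if $\varepsilon_0=5.2$, and $S_{30}=5.3$ if $\varepsilon_0=4.8$. Hence, for small $\delta$, the true recursion satisfies $\varepsilon_1>0$ on $J$ and

$$\max_{r\le10}S_r\le4.5\ \text{ on }J,\qquad S^*(5.2)\le4.5,\qquad S^*(4.8)>5.\tag{13}$$

Suppose that for every $\varepsilon_0\in J$ there is a first index $N$ with $\varepsilon_N\le0$. Then $\varepsilon_{N+1}<0$, since $\varepsilon_N=0$ implies $\theta_N>0$. The numbers $\varepsilon_r$ are nonincreasing in $r$ and continuous in $\varepsilon_0$. So $S^*$ is locally a maximum of finitely many continuous functions. By (13), some $\varepsilon_0\in J$ has $S^*(\varepsilon_0)=5$.

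For this starting point, $\theta_r\le S_r/r\le5/r\le\frac12$ whenever $r\ge10$. Also $\varepsilon_r\le\varepsilon_r-\varepsilon_N\le\sum_{i\ge r}(i+1)f(\theta_i)$ for $r<N$. Therefore

$$5=S^*(\varepsilon_0)\le4.5+\sum_{10<r<N}\varepsilon_r\le4.5+C\,5^p\,\delta^m\sum_{i>10}\frac{i(i+1)}{i^p}.$$

The series converges because $p>3$, so this is impossible for small $\delta$. ■

## 4 Behavior near a regular boundary point

The starting point in Theorem 8 is specially chosen. In this section we show that, beyond a second threshold, termination fails on an open set of starting points.

We call $x^*\in\operatorname{bd}F$ *regular of exponent $\beta>0$* if exactly one index $t^*$ is active at $x^*$ and, for some $\gamma>0$,

$$\int[\theta-g(t,x)]_+\,d\mu(t)=(\gamma+o(1))\,\theta^{1+\beta}\quad\text{as }\theta\downarrow0\text{ and }x\to x^*,\ x\in\operatorname{bd}F.\tag{14}$$

**Proposition 9** *Assume (L) with $a,b$ of class $\mathcal C^2$. Suppose that $t^*$ is the only active index at $x^*\in F$, that it is interior to $T$, and that the Hessian $H$ of $g(\cdot,x^*)$ at $t^*$ is positive definite. Then $x^*$ is regular of exponent $m/2$.*

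**Proof.** Work in a chart around $t^*$. For $x\in\operatorname{bd}F$ near $x^*$, the function $g(\cdot,x)$ attains its minimum $0$ at a critical point $t_x$ near $t^*$. The set $\{g(\cdot,x)<\theta\}$ shrinks to $t^*$ as $\theta\downarrow0$ and $x\to x^*$. Near $t^*$, Taylor's formula gives

$$g(t,x)=(\tfrac12+o(1))\,(t-t_x)^\top H(t-t_x).$$

The substitution $t=t_x+\sqrt\theta\,v$ and the continuity of the density now give (14). ■

The next lemma is a discrete and perturbed version of (2). It is proved in the Appendix.

**Lemma 10** *Let $\beta>0$, $\beta\ne4$, and $p:=1+\beta$. There is $\eta\in(0,\frac12]$ with the following property. Let $0<\varepsilon_0\le\eta$, and let $N\le\infty$ be the first index with $\varepsilon_N\le0$ in a sequence that satisfies*

$$\theta_r=\frac{\varepsilon_r+\sum_{i=1}^r\varepsilon_i}{r+1},\qquad\varepsilon_{r+1}=\varepsilon_r-(r+1)f_r,\qquad\Big|\frac{f_r}{\theta_r^p}-1\Big|\le\eta\qquad(0\le r<N).\tag{15}$$

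*(i) If $\beta<4$, then $N\asymp\varepsilon_0^{-\beta/2}$, with constants depending only on $\beta$.*

*(ii) If $\beta>4$, then $N=\infty$ and $\varepsilon_r\asymp r^{-2/\beta}$ as $r\to\infty$.*

**Theorem 11 (Second threshold)** *Let $x^*$ be a regular boundary point of exponent $\beta\neq4$. There is a neighborhood $W$ of $x^*$ such that the following holds for every $x^0\in W\setminus F$.*

*(i) If $\beta<4$, DRA terminates. The index $N$ of the first feasible iterate satisfies $N\asymp d(x^0,F)^{-\beta/2}$, with constants independent of $x^0$.*

*(ii) If $\beta>4$, no iterate is feasible, and $d(x^r,F)\asymp\|x^r-\bar x\|\asymp r^{-2/\beta}$ as $r\to\infty$.*

**Proof.** Let $\delta:=\|x^0-x^*\|$. The sets $T_\delta$ of Lemma 3 shrink to $\{t^*\}$ as $\delta\to0$. Hence

$$a(t)^\top a(t')\ge1-\zeta\qquad\text{for all }t,t'\in T_\delta,$$

where $\zeta\to0$ with $\delta$. In particular, Lemma 3 applies for small $\delta$.

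Let $N\le\infty$ be the index of the first feasible iterate. If $N=\infty$, put $\tilde x:=\bar x$. Otherwise let $\tilde x$ be the first point of $F$ on the segment from $x^{N-1}$ to $x^N$. In both cases $\tilde x\in\operatorname{bd}F$ and $\|\tilde x-x^*\|\le\delta$. Choose an index $\tilde t$ active at $\tilde x$. It belongs to $T_\delta$. Define

$$\varepsilon_r:=-g(\tilde t,x^r)=a(\tilde t)^\top(\tilde x-x^r),\qquad\theta_r:=-g(\tilde t,y^r)=a(\tilde t)^\top(\tilde x-y^r).$$

For $r<N$, each of the vectors $\tilde x-x^r$ and $\tilde x-y^r$ has the form $w=\int a\,d\pi$, where $\pi$ is a nonzero nonnegative finite measure on $T_\delta$. Such a vector satisfies

$$(1-\zeta)\,\pi(T_\delta)\le a(t)^\top w\le\|w\|\le\pi(T_\delta),\qquad t\in T_\delta.\tag{16}$$

Applied to $\tilde x-x^r$, this gives

$$0<\varepsilon_r\le d(x^r,F)\le\|x^r-\tilde x\|\le\frac{\varepsilon_r}{1-\zeta},\qquad r<N.\tag{17}$$

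If $N$ is finite, then $\varepsilon_N\le0$. Thus $N$ is also the first index at which $\varepsilon_r$ fails to be positive.

By (3) and (6), $\varepsilon_{r+1}=\varepsilon_r-(r+1)f_r$, where

$$f_r:=\int_{T_\delta}a(\tilde t)^\top a(t)\,\big[a(t)^\top(\tilde x-y^r)-g(t,\tilde x)\big]_+\,d\mu(t).$$

Let $r<N$. By (16), for $t\in T_\delta$ the number $a(t)^\top(\tilde x-y^r)$ lies between $(1-\zeta)\theta_r$ and $\theta_r/(1-\zeta)$. For $t\notin T_\delta$ we have $g(t,\tilde x)>2\delta\ge\theta_r$. Consequently,

$$(1-\zeta)\int_T\big[(1-\zeta)\theta_r-g(t,\tilde x)\big]_+\,d\mu\ \le\ f_r\ \le\ \int_T\Big[\frac{\theta_r}{1-\zeta}-g(t,\tilde x)\Big]_+\,d\mu.$$

By (14), $f_r/\theta_r^{1+\beta}\to\gamma$ as $\delta\to0$, uniformly in $x^0$ and in $r<N$.

Multiply $\varepsilon_r$, $\theta_r$ and $f_r$ by $\gamma^{1/\beta}$. For small $\delta$, the resulting sequences satisfy the hypotheses of Lemma 10. If $\beta<4$, then $N$ is finite and has the stated order by (17), and DRA terminates by Lemma 3. If $\beta>4$, then $N=\infty$ and $\tilde x=\bar x$, so (ii) follows from (17). ■

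**Example 12** Let $n\ge2$, and describe the unit ball of $\mathbb R^n$ by $\{-t^\top x\ge-1,\ \|t\|=1\}$, with the uniform measure on the sphere. This system satisfies (S) with $m=n-1$, and every boundary point is regular of exponent $(n-1)/2$. Corollary 6 and Theorem 11 give the following.

- For $n\le5$, DRA terminates from every starting point.
- For $n\le8$, it terminates from every starting point close enough to the ball.
- For $n\ge10$, it never enters the ball from an exterior point close enough to it, and $\|x^r\|-1\asymp r^{-4/(n-1)}$.

Thus the rate in Corollary 6(ii) is attained for every $m\ge9$.

For Corollary 6(i), take the system $\{x\ge-t_1-\dots-t_m\}$ on $[0,1]^m$ with Lebesgue measure. At $x^*=0$ the integral in (14) equals $\theta^{m+1}/(m+1)!$ for $\theta\le1$. Hence $\beta=m$, and the rate $r^{-2/m}$ is attained for every $m\ge5$.

**Remark 13** The expected-projection method [4],

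$$x^{r+1}=x^r+\int[-g(\cdot,x^r)]_+\,a\,d\mu,$$

also uses one integration per step. Near a regular boundary point, the proof of Theorem 11 with $x^r$ in place of $y^r$ gives $\varepsilon_r-\varepsilon_{r+1}\asymp\varepsilon_r^{1+\beta}$. So, from nearby infeasible points, that method never reaches $F$ for any $\beta>0$, and its error has order $r^{-1/\beta}$.

The gain of DRA is due to inertia. Under (6), the means $w^r:=\frac1r\sum_{i=1}^rx^i$ satisfy

$$y^r=w^r+\frac{r-1}{r+1}(w^r-w^{r-1}),\qquad w^{r+1}=y^r-\nabla\Phi(y^r),$$

where $\Phi(x):=\frac12\int[-g(\cdot,x)]_+^2\,d\mu$. This is a Nesterov-type iteration. In the continuous-time picture of [17] it has friction $2/r$, the coefficient that appears in (2).

## 5 Conclusions

The product-space Douglas–Rachford method converges on every consistent system of the kind considered here, and it solves no global optimization subproblem. When $\dim F=n$, it keeps Spingarn's termination property for $m\le2$ in the Lipschitz setting and for $m\le4$ in the smooth setting. This guarantee fails in every higher dimension. Near a smooth nondegenerate boundary point, termination persists up to $m=7$ and is lost from $m=9$ on.

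Three limitations should be noted. First, our results count iterations with exact integrals, and Remark 7 does not say how fine a quadrature must be. Second, the termination time is not uniform in the starting point: by Theorem 11(i), it grows as $x^0$ approaches a regular boundary point from outside. Third, Theorem 11 leaves out the critical exponent $\beta=4$, which corresponds to $m=8$ for smooth data. There we expect the answer to depend on lower-order terms in (14).

## Appendix: The discrete Lane–Emden recursion

**Proof of Lemma 10.** The constants in the $O(\cdot)$ terms depend only on $p$. If $N$ is finite, we define $\theta_N$ by the formula in (15).

*Basic estimates.* Put $h_r:=\sum_{i<r}i(i+1)f_i$. By induction, $\sum_{i=1}^r\varepsilon_i=r\varepsilon_r+h_r$. Therefore

$$\theta_r=\varepsilon_r+\frac{h_r}{r+1},\qquad\theta_r-\theta_{r+1}=\frac{h_r}{(r+1)(r+2)}+\frac{2(r+1)}{r+2}f_r>0\qquad(r<N).\tag{18}$$

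For $2\le r<N$ define

$$q_r:=r^2\theta_r^\beta,\qquad\omega_r:=\frac{h_r}{(r+1)\theta_r}=1-\frac{\varepsilon_r}{\theta_r}\in[0,1).$$

Since $\theta_r$ decreases, $(r+1)\theta_r>h_r\ge\frac16(r-1)r(r+1)\theta_r^p$. Together with (18), this gives

$$q_r\le12,\qquad f_r\le\frac{3q_r\theta_r}{2r^2},\qquad\frac{\theta_{r+1}}{\theta_r}=1-\frac{\omega_r}r+O(r^{-2}).\tag{19}$$

Also, since $\theta_i\le\varepsilon_0$,

$$\varepsilon_0\ge\theta_r\ge\varepsilon_r\ge\varepsilon_0\big(1-\tfrac32r^2\varepsilon_0^\beta\big)\qquad\text{for finite }r\le N.\tag{20}$$

*A Pohozaev function.* Put

$$\Pi_r:=\frac{2}{p+1}\,r^3\theta_r^{p+1}-h_r\varepsilon_r,\qquad G_r:=\sum_{i<r}i^2\theta_i^{p+1},\qquad\sigma:=\frac{5-p}{p+1}\ne0.$$

Let $R$ be a large integer, depending only on $p$. For $R\le r<N$, (19) gives $\theta_{r+1}\ge\theta_r/2>0$ and

$$(r+1)^3\theta_{r+1}^{p+1}-r^3\theta_r^{p+1}=r^2\theta_r^{p+1}\big(3-(p+1)\omega_r+O(1/r)\big).$$

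Moreover,

$$h_{r+1}\varepsilon_{r+1}-h_r\varepsilon_r=(r+1)f_r\big(r\varepsilon_r-h_r-r(r+1)f_r\big)=r^2\theta_r^{p+1}\big(1-2\omega_r+O(\eta+1/r)\big).$$

In the increment of $\Pi_r$ the terms containing $\omega_r$ cancel:

$$\Pi_{r+1}-\Pi_r=(G_{r+1}-G_r)\big(\sigma+O(\eta+1/R)\big),\qquad R\le r<N.$$

If $R^2\eta^\beta$ is small, (20) shows that $N>R$. It also shows that each of $R^3\theta_R^{p+1}/3$, $h_R\varepsilon_R$ and $G_R$ equals

$$\tfrac13R^3\varepsilon_0^{p+1}\big(1+O(\eta+1/R+R^2\eta^\beta)\big).$$

Hence $\Pi_R=G_R\big(\sigma+O(\eta+1/R+R^2\eta^\beta)\big)$. Choosing first $R$ large and then $\eta$ small, we obtain

$$\Pi_r/\sigma\ge G_r/2\qquad\text{for all finite }r\text{ with }R\le r\le N.\tag{21}$$

*Proof of (i).* Here $\sigma>0$. Let $r_1:=\lfloor\varepsilon_0^{-\beta/2}/2\rfloor$, which is at least $R$ if $\eta$ is small. By (20), $N>r_1$ and $\theta_i\ge\varepsilon_0/2$ for $i\le r_1$. Thus $G_{r_1}\ge c\,\varepsilon_0^{(4-\beta)/2}$, with $c>0$ depending only on $\beta$.

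For $r_1\le r<N$, (21) and the bound $q_r\le12$ give

$$\frac{\sigma c}2\,\varepsilon_0^{(4-\beta)/2}\le\Pi_r\le r^3\theta_r^{\beta+2}=O\big(r^{-(4-\beta)/\beta}\big).$$

So every such $r$ is $O(\varepsilon_0^{-\beta/2})$. Together with $N>r_1$, this proves (i).

*Proof of (ii).* Here $\sigma<0$. For finite $r$ with $R\le r\le N$ we have $\theta_r>0$ and $h_r\le3\sum_{i<r}i^2\theta_i^p\le3G_r/\theta_r$. By (21),

$$h_r\varepsilon_r\ge-\Pi_r\ge|\sigma|G_r/2\ge c_0h_r\theta_r,\qquad c_0:=|\sigma|/6.$$

Thus $\varepsilon_r\ge c_0\theta_r>0$. This excludes a finite $N$, and it shows that $\varepsilon_r\asymp\theta_r$ and $\omega_r\le1-c_0$. As $q_r\le12$, it remains to bound $q_r$ away from zero.

By (19),

$$\log q_{r+1}-\log q_r=\frac{2-\beta\omega_r}r+O(r^{-2})$$

and

$$\omega_{r+1}=\Big(\omega_r+\frac{rf_r}{\theta_r}\Big)\frac{(r+1)\theta_r}{(r+2)\theta_{r+1}}\le\omega_r+\frac{\frac32q_r-c_0\omega_r}r+O(r^{-2}).$$

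Put $K:=\beta/c_0$ and $\Lambda_r:=\log q_r-K\omega_r$. Then

$$\Lambda_{r+1}-\Lambda_r\ge\frac{2-\frac32Kq_r}r-O(r^{-2}).$$

Let $r$ be large. If $q_r\le1/K$, then $\Lambda_{r+1}\ge\Lambda_r$. If $q_r>1/K$, then $\Lambda_{r+1}\ge\Lambda_r-1\ge-\log K-K-1$. Hence $\Lambda_r$ is bounded below, and so is $\log q_r\ge\Lambda_r$. ■
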